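\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof that the conditional Kullback--Leibler score is proper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of a minimum information copula involves two normalizing functions that rarely have a closed form. Chen and Sei introduced a score in which these functions cancel, and showed that it is proper for all densities and strictly proper on minimum information copula models. This paper gives short, self-contained proofs of both facts. The cancellation that removes the normalizing functions also turns the excess score into a single Kullback--Leibler divergence, which gives propriety. Strict propriety, which previously rested on a uniqueness theorem for the normalizing functions, follows by integrating one bounded function. No conditional distributions, moment assumptions or limiting arguments are needed.
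\end{abstract}

\section{Introduction}

A minimum information copula \cite{BW} has a density of the form
\begin{align}
c_\theta(x,y)=\exp\left(\sum_{i=1}^k\theta_ih_i(x,y)+a_\theta(x)+b_\theta(y)\right).
\label{eq:model}
\end{align}
The functions $a_\theta$ and $b_\theta$ are given only implicitly, by the requirement that the marginals be uniform. The likelihood is therefore hard to evaluate.

Chen and Sei \cite{CS} avoided this difficulty with the conditional Kullback--Leibler (KL) score, which compares two observations with the two points obtained by exchanging their $y$-coordinates. The same comparison appears in the pairwise pseudolikelihood of Liang and Qin \cite{LQ}, which builds on Kalbfleisch \cite{K}, and in the multivariate work of Sei and Yano \cite{SY}. The main theorem of \cite{CS} (Theorem~3 there) says that the score is generally homogeneous and proper. Its proof splits the expected score into two integrals, bounds each and recombines them. A more compact known argument finds the conditional distribution of the matching given the unordered values, applies Gibbs' inequality conditionally, and averages; see \cite[Section~2.1]{DMV} for the principle and \cite{KG} for its use with pairs.

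Strict propriety on the model (\ref{eq:model}) is Theorem~4 of \cite{CS}. It is deduced there from the uniqueness theorem of Bedford and Wilson \cite{BW}; see also \cite{BLN}. The underlying fact, that marginals and odds ratios determine a positive density, is well known \cite{GNB,Osius,Wang}. The usual entropy proof of that fact either assumes that logarithms of the densities are integrable \cite[Theorem~1]{Osius}, or truncates and passes to a limit \cite[Section~2]{Nutz}.

In this paper, each of the two theorems is reduced to one identity. For propriety, we rescale the forecast so that its score has the same denominator as the score of the true density. For strict propriety, we use a bounded rational function in place of the logarithm and obtain the integral of a square. The only tools are Fubini's theorem and $\log t\leq t-1$.

Sections~2 and~3 fix the terminology for copulas and scores. Section~4 contains the proofs, and Section~5 describes their scope.

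\section{Minimum information copulas}

Let $\mathcal{P}$ be the set of Borel probability densities $[0,1]^2\to[0,\infty)$. Densities that agree almost everywhere (a.e.) are regarded as equal.

\begin{definition}[Minimum information copula models]
An element of $\mathcal{P}$ with uniform marginals is a copula density. For fixed functions $h_1,\ldots,h_k$, the family of copula densities of the form (\ref{eq:model}) is a minimum information copula model.
\end{definition}

We use only two properties of such a model: its members are positive, and they have the same marginals.

For probability densities $P$ and $R$ on a common space, put $D_{\rm KL}(P\|R)=\int P\log(P/R)$. The integrand is $0$ where $P=0$, and $+\infty$ where $R=0<P$. By $\log t\leq t-1$, it is at least $P-R$, and strictly larger wherever $P\neq R$. Integration gives Gibbs' inequality:
\begin{align}
D_{\rm KL}(P\|R)\geq0,\quad\text{with equality only if $P=R$ a.e.}
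\label{eq:gibbs}
\end{align}

\section{Scoring rules}

The definitions in this section are those of \cite{CS}.

\subsection{Two-point scores}

Write $z=(x^1,y^1,x^2,y^2)\in[0,1]^4$ for a pair of observations, and $q^{ij}=q(x^i,y^j)$ for any function $q$ on $[0,1]^2$. A two-point score assigns a loss $S(z,q)$ to a forecast $q$. Its expectation under two independent draws from $p\in\mathcal{P}$ is
\[
S(p,q)=\int S(z,q)\,p^{11}p^{22}\,\mathrm{d}z.
\]

\begin{definition}[General homogeneity]
The score is generally homogeneous if $S(z,q)$ is unchanged when $q(x,y)$ is multiplied by $\lambda_1(x)\lambda_2(y)$, for any positive functions $\lambda_1$ and $\lambda_2$.
\end{definition}

\begin{definition}[Propriety]
The score is proper if $S(p,q)\geq S(p,p)$ whenever $p,q\in\mathcal{P}$. It is strictly proper relative to $\mathcal{M}\subset\mathcal{P}$ if, in addition, the inequality is strict for distinct $p,q\in\mathcal{M}$.
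\end{definition}

\subsection{The conditional Kullback--Leibler score}

For a function $F$ of $z$, let $F'$ be the function obtained by exchanging $y^1$ and $y^2$. We call $F$ symmetric if $F'=F$. The exchange preserves Lebesgue measure, so $\int F'=\int F$ for $F\geq0$. Throughout,
\[
P=p^{11}p^{22},\qquad Q=q^{11}q^{22},
\]
so that $P'=p^{12}p^{21}$ and $Q'=q^{12}q^{21}$.

\begin{definition}[Conditional KL score]
The conditional KL score is
\begin{align}
S(z,q)=-\log\frac{Q}{Q+Q'}\in[0,\infty].
\label{eq:score}
\end{align}
\end{definition}

To cover densities with zeros, we set $0\cdot\infty=0$ and read the fraction in (\ref{eq:score}) as $1/2$ where $Q=Q'=0$, a case left unspecified in \cite{CS}. Assigning the score $+\infty$ there can only increase $S(p,q)$ and does not change $S(p,p)$, so the results below hold for that convention too.

\section{The proposed proof}

\subsection{General homogeneity and propriety}

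We begin with the main theorem.

\begin{theorem}[\cite{CS}, Theorem~3]\label{thm:main}
The score (\ref{eq:score}) is generally homogeneous, and $S(p,q)\geq S(p,p)$ for all $p,q\in\mathcal{P}$.
\end{theorem}

\begin{proof}
A positive symmetric factor of $Q$ cancels in (\ref{eq:score}). Taking the factor $\lambda_1(x^1)\lambda_1(x^2)\lambda_2(y^1)\lambda_2(y^2)$ gives general homogeneity.

Now rescale $Q$ to
\[
R=(P+P')\,\frac{Q}{Q+Q'}.
\]
Then $R+R'=P+P'$, and hence $\int R=\int P=1$. Where $P>0$, we have $S(z,q)=S(z,p)+\log(P/R)$. Integrating against $P$ and using (\ref{eq:gibbs}), we get
\begin{align}
S(p,q)=S(p,p)+D_{\rm KL}(P\|R)\geq S(p,p),
\label{eq:excess}
\end{align}
as required.
\end{proof}

Both terms of the sum in (\ref{eq:excess}) have integrands bounded below by integrable functions, namely $0$ and $P-R$. Thus the computation is valid even when $S(p,q)=\infty$.

The density $R$ can be interpreted as the result of drawing two observations from $p$ and rematching them according to $q$, as in one step of the sampler in \cite[Section~5.2.1]{CS}. From this viewpoint, (\ref{eq:excess}) is an instance of the classical chain rule for the KL divergence. Writing $R$ down directly makes the conditioning unnecessary.

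\subsection{Strict propriety}

The next theorem contains Theorem~4 of \cite{CS}. The step of fixing one observation is taken from the proof there. The identity (\ref{eq:square}) replaces the appeal to \cite{BW}.

\begin{theorem}\label{thm:strict}
Let $p,q\in\mathcal{P}$ have the same marginals, and let at least one of them be positive. If $S(p,q)=S(p,p)$, then $p=q$. In particular, the score (\ref{eq:score}) is strictly proper relative to every minimum information copula model.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $S(p,p)\leq S(p,1)=\log2<\infty$. Hence (\ref{eq:excess}) and (\ref{eq:gibbs}) give $R=P$, and so $QP'=Q'P$, a.e. This relation is unchanged when $p$ and $q$ are interchanged, so we may assume $p>0$. Then $r=q/p$ satisfies $r^{11}r^{22}=r^{12}r^{21}$ a.e.

By Fubini's theorem, we can fix $(x^2,y^2)$ with $r^{22}>0$ so that this equation holds for almost all $(x^1,y^1)$. Thus $q=f(x)g(y)p$ a.e., with the nonnegative functions $f(x)=r(x,y^2)$ and $g(y)=r(x^2,y)/r^{22}$. Since the marginals agree, a bounded function of $x$ alone or of $y$ alone integrates to zero against $q-p$. Therefore
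\begin{align}
0=\iint\left(\frac{f}{1+f}-\frac{1}{1+g}\right)(q-p)\,\mathrm{d}x\mathrm{d}y
=\iint\frac{(fg-1)^2\,p}{(1+f)(1+g)}\,\mathrm{d}x\mathrm{d}y.
\label{eq:square}
\end{align}
It follows that $fg=1$ a.e., that is, $q=p$.
\end{proof}

Testing $q-p$ against a function of $x$ plus a function of $y$ is a classical idea. The entropy proof uses $\log f+\log g$, whose terms are not known in advance to be integrable, or bounded truncations of these terms \cite{Nutz}. All that matters is that the test function have the sign of $fg-1$. The one in (\ref{eq:square}) has this sign and is already bounded.

The same identity proves the uniqueness of the normalizing functions. If $(a,b)$ and $(\tilde a,\tilde b)$ both make (\ref{eq:model}) a copula density for the same $\theta$, take $f=e^{\tilde a-a}$ and $g=e^{\tilde b-b}$. Then (\ref{eq:square}) gives $\tilde a(x)+\tilde b(y)=a(x)+b(y)$ a.e.

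The positivity assumption in Theorem~\ref{thm:strict} cannot simply be dropped.

\begin{example}
Divide $[0,1]$ into three intervals $I_0,I_1,I_2$ of equal length, indexed modulo $3$. For $0<t<1$, let $q_t$ be the copula density equal to $3t$ on the cells $I_i\times I_i$, to $3(1-t)$ on the cells $I_i\times I_{i+1}$, and to $0$ elsewhere. Take two observations in the six positive cells. If their cells share a row or a column, then $Q'=Q$ and the score is $\log2$. Otherwise $Q'=0$, because no two rows have two positive columns in common, and the score is $0$. Hence $S(q_s,q_t)=S(q_s,q_s)$ for all $s,t\in(0,1)$.
\end{example}

The abstract of \cite{CS} speaks of strict propriety among copula densities in general, and so should be read with a restriction such as positivity. The theorems of that paper are not affected.

\section{Conclusions}

We have proved the main theorem of Chen and Sei for arbitrary densities, and their strict propriety theorem for any two densities with common marginals, one of which is positive. Propriety still rests on Gibbs' inequality, as it does in the earlier proofs. The simplification is that the inequality is applied once, to two explicit densities, with no splitting or conditioning. For strict propriety the saving is larger, since the single line (\ref{eq:square}) takes the place of an external uniqueness theorem.

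The proof of Theorem~\ref{thm:main} applies unchanged when $x$ and $y$ are vectors. The identity (\ref{eq:square}) is specific to two factors, and we make no claim about strict propriety when three or more marginals are prescribed.

\end{document}
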